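# ON THE SUFFICIENCY OF THE MAXIMUM PRINCIPLE ALONG BOUNDARY ARCS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Smirnov showed that a refined maximum principle, which keeps the control at the vertices of a polyhedron, implies weak local optimality for affine systems. We study how far this extends to boundary arcs of state constraints along which the control leaves the vertices. Under uniform strict complementarity it extends to constraints of order one. It fails for order two, already for the double integrator. For order two, with a box of controls and commuting control fields, we find exactly what is missing at regular extremals (finitely many arcs, none singular, simple junctions, strict complementarity and a rank condition). Such an extremal is a weak local minimizer if and only if the Hessian of the switching time problem is copositive-plus on the cone of shifts that lengthen the boundary arcs. The equivalence includes degenerate Hessians, and the resulting test is co-NP-hard.

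*Mathematics Subject Classification.* 49K15.

*Key words and phrases.* Maximum principle, state constraint, weak minimum, copositive-plus form.

## 1. Introduction

This work concerns the weak local optimality of extremals in control-affine problems with state constraints. Ferreira and Smirnov [7] proved that, for a polyhedral control set, no second order test is needed when the maximum condition holds in a refined, quantitative form. A special class of problems had been treated in [6]. Theorem 4.1 of [7] admits state constraints, but its hypotheses force the control to be a vertex almost everywhere. It therefore excludes the usual boundary arc, on which an intermediate control holds the state on the boundary.

The usual tests for such arcs are of second order. The switching time method for bang-bang controls [14] was carried over to boundary arcs in [12], and strong local optimality is studied in [3]. Aronna, Bonnans and Goh [1] give necessary conditions and sufficient conditions for a scalar control and a constraint of order one. The no-gap theory of Bonnans and Hermant [2] allows any order, but it characterizes quadratic growth under the strengthened Legendre condition, which affine problems do not satisfy.

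We show that the phenomenon found in [7] persists on boundary arcs of order one with strict complementarity (Theorem 3.2) and stops at order two. The reason is a hidden freedom in the junction times. Uniformly small variations do not move the discontinuities of a control, which is why an extended notion of weak minimum is used in [5]. At a boundary arc of order two, however, they can imitate a shift of a junction time at an extra cost of third order. They can do so in one direction only, the one that lengthens the arc.

This leads to our main result, Theorem 4.1. For regular extremals, with a box of controls and commuting control fields, it gives a finite dimensional condition that is both necessary and sufficient for weak local optimality itself, with no growth requirement. Examples show that every symmetric matrix occurs in this test, that commutativity cannot be omitted, and that at order three optimality can be lost inside a boundary arc.

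## 2. Preliminary considerations

We write $|\cdot|_p$ for the $L_p$-norm, $A^*$ for the transpose of $A$, $[w]$ for the jump of a function $w$, and $a_+=\max(a,0)$. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on the problem and on the reference extremal. Consider the problem

$$\phi(x(T))\to\inf,\tag{2.1}$$
$$\dot x=f(x)+g(x)u,\quad u\in U,\tag{2.2}$$
$$c(x(t))\ge0,\qquad x(0)=x_0,\quad \psi(x(T))=0.\tag{2.3}$$

Here $U\subset R^m$ is a bounded polyhedron, $c=(c_j)$ and $\psi$ are vector functions, and all data are $C^\infty$. The function $\psi$ may be absent. Time may be included among the state variables.

An admissible process $(\hat u,\hat x)$ is an *extremal* if there are a vector $\lambda$, measures $\mu_j\ge0$ supported on $\{t: c_j(\hat x(t))=0\}$, and a function $p$ of bounded variation such that

$$dp=-A^*p\,dt-\nabla c(\hat x)^*d\mu,\qquad p(T+)=-\nabla\ell(\hat x(T)),$$
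$$\langle q(t),u-\hat u(t)\rangle\le0\quad\text{for all }u\in U\text{ and a.e. }t.$$

Here $\ell=\phi+\langle\lambda,\psi\rangle$, $A=\nabla_x(f+g\hat u)(\hat x)$ and $q=g(\hat x)^*p$. For another process $(u,x)$ put

$$v=u-\hat u,\quad y=x-\hat x,\quad z=c(x),\quad \hat z=c(\hat x),\quad \Delta=\phi(x(T))-\phi(\hat x(T)).$$

The extremal is a *weak local minimizer* if $\Delta\ge0$ for all admissible processes with $|v|_\infty$ small enough.

For an admissible process, both terms of

$$L=-\int_0^T\langle q,v\rangle dt+\int_{[0,T]}\langle z,d\mu\rangle$$

are nonnegative. Integrating $d\langle p,y\rangle$, and using $\dot y=Ay+g(x)v+O(|y|^2)$, we obtain

$$\Delta=L-\int_0^T\langle p,(g(x)-g(\hat x))v\rangle dt+O(|y|_\infty^2).\tag{2.4}$$

In [7] the second term of $L$ is discarded. The question is whether it can take over the role of the first when the control is not a vertex. The following example shows that it does not always do so.

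**Example.** Consider the problem

$$x_3(4)-\tfrac12x_2(4)-\alpha\,(x_2(4)-1)^2\to\inf,$$
$$\dot x_1=x_2,\quad\dot x_2=u,\quad\dot x_3=x_1,\quad |u|\le1,\quad x_1\ge0,\quad x(0)=(1,0,0).\tag{2.5}$$

Let $\hat u$ equal $-1,1,0,1$ on the four unit intervals, so that $[2,3]$ is a boundary arc. This is an extremal with $\mu=dt|_{[2,3]}+\frac12\delta_2+\delta_3$ and $p=(-\dot q,q,-1)$, where

$$q(t)=\begin{cases}(2-t)(t-1)/2,&t\le2,\\0,&2\le t\le3,\\(t-3)-(t-3)^2/2,&t\ge3.\end{cases}$$

Given $\epsilon\in(0,1)$, take a function $\pi\ge0$ on $[0,\infty)$ with bounded support, $\pi(0)=\frac12$, $\pi'(0)=1$ and $|\pi''|\le\epsilon$. For small $s>0$, change the control on $[2,3]$ only, so that $x_1(t)=s^2\pi((3-t)/s)$ there. Then $|v|_\infty\le\epsilon$. On $[3,4]$ we have $x_1=(t-3-s)^2/2$, as if the exit had been delayed by $s$. Moreover,

$$\Delta=(\tfrac12-\alpha)s^2+s^3\int_0^\infty\pi.\tag{2.6}$$

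For $\alpha>\frac12$ the extremal is not a weak local minimizer, although its multipliers do not depend on $\alpha$.

## 3. Refined maximum principle on boundary arcs

We say that an extremal satisfies the *boundary refined maximum principle* if $[0,T]$ splits into finitely many closed intervals $I$, each with a subspace $S\subset R^m$ and a set $J$ of constraints active on all of $I$, such that, for a measurable $\sigma\ge0$ and constants $\gamma,\nu>0$:

1. $\langle q(t),u-\hat u(t)\rangle+\sigma(t)\operatorname{dist}(u-\hat u(t),S)\le0$ for $u\in U$ and a.e. $t\in I$;
2. $\operatorname{meas}\{\sigma<a\}\le\gamma a$ for $a>0$;
3. $d\mu_j\ge\nu\,dt$ on $I$ for $j\in J$;
4. $P(t)=\nabla c_J(\hat x(t))g(\hat x(t))$ is injective on $S$ for $t\in I$.

The last condition expresses that the constraints are of order one. The refined maximum principle of [7] implies these conditions with $S=\{0\}$ and $J=\emptyset$. For a scalar control one takes $S=R$, $\sigma=1$ on boundary arcs, and $S=\{0\}$, $\sigma=|q|$ on bang arcs.

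**Main inequalities.** Part (a) below is, up to the constant, Lemma 3.2 of [7]. The other parts are elementary inequalities of Landau and Glaeser type.

**Lemma 3.1.** *Let $z\ge0$ on a compact interval $I$. The constants $C$ below depend only on the length $|I|$.*

(a) *If $\sigma$ satisfies condition 2 and $0\le w\le\epsilon$, then $(\int w)^2\le4\gamma\epsilon\int\sigma w$.*

(b) *If $z,|\dot z|\le\epsilon$, then $|z|_\infty^2\le C\epsilon\int_Iz$.*

(c) *If $z,|\dot z|,|\ddot z|\le\epsilon$ and $\int_Iz\le\epsilon\rho^3$, then $|z|_\infty\le C\epsilon\rho^2$ and $|\dot z|_\infty\le C\epsilon\rho$.*

(d) *If $|\dot z|,|\ddot z|\le\epsilon$, then $(\dot z)_+^2\le C\epsilon z$ at the right endpoint of $I$, and $(-\dot z)_+^2\le C\epsilon z$ at the left endpoint.*

*Proof.* (a) Minimize the right side of $\int w\le\gamma a\epsilon+a^{-1}\int\sigma w$ over $a$.

(b) We have $z\ge|z|_\infty/2$ on an interval of length at least $|z|_\infty/(C\epsilon)$.

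(c) We may assume $0<\rho<|I|$. On a subinterval of length $\rho$, the function $z$ differs from one of its tangents by at most $\epsilon\rho^2$, and the slopes differ by at most $\epsilon\rho$. The mean modulus of the tangent is at most $2\epsilon\rho^2$. Its values are therefore $O(\epsilon\rho^2)$ and its slope is $O(\epsilon\rho)$.

(d) At the right endpoint $t$, use $0\le z(t-r)\le z(t)-\dot z(t)r+\epsilon r^2/2$ with $r=\min(1,|I|)\,\dot z(t)_+/\epsilon$. The left endpoint is symmetric. □

**Sufficiency for order one.**

**Theorem 3.2.** *An extremal of (2.1)–(2.3) satisfying the boundary refined maximum principle is a weak local minimizer. More precisely, for all small $\epsilon$, every admissible process with $|v|_\infty\le\epsilon$ satisfies $\Delta\ge|y|_\infty^2/(C\epsilon)$.*

*Proof.* Let $w$ be the component of $v$ orthogonal to $S$. Then

$$L\ge\int_0^T\sigma|w|\,dt+\nu\sum_I\int_I|z_J|\,dt.$$

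Also $y,\dot y=O(\epsilon)$, and on $I$ we have $z_J=O(|y|)$ and $\dot z_J=Pv+O(|y|)$. With a Lipschitz left inverse $P^-$ of $P|_S$, this gives

$$v=P^-\dot z_J+O(|y|+|w|).\tag{3.1}$$

Hence the derivative of $y-g(\hat x)P^-z_J$ is $O(|y|+|w|)$. By Gronwall's inequality, $|y|_\infty\le C(\max_I\sup_I|z_J|+|w|_1)$. Lemma 3.1(a),(b) now yields

$$|y|_\infty^2+|w|_1^2\le C\epsilon L.$$

The integrand in (2.4) is $\langle My,v\rangle+O(|y|^2)$ for a matrix $M(t)$ of bounded variation. Substitute (3.1) and integrate by parts:

$$\int_I\langle My,P^-\dot z_J\rangle dt=O(|y|_\infty^2)-\int_I\langle M\dot y,P^-z_J\rangle dt=O(\epsilon L).$$

The remaining terms are $O(|y|_\infty^2+|w|_1^2)$. Thus $\Delta\ge(1-C\epsilon)L\ge L/2$. □

## 4. Problems with constraints of order two

Throughout this section we assume that

$$U=[-1,1]^m,\qquad\text{the columns }g_k\text{ of }g\text{ commute},\qquad \nabla c\;g\equiv0.\tag{4.1}$$

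Commutativity is automatic for $m=1$. With $c^{(1)}=\nabla c\,f$, $a=\nabla c^{(1)}f$ and $b=\nabla c^{(1)}g$, we have

$$\dot z=c^{(1)}(x),\qquad\ddot z=a(x)+b(x)u.$$

Functions of the state written without an argument are evaluated at $\hat x(t)$.

We call an extremal *regular* if conditions (R1)–(R5) hold. They refer to a partition $0=t_0<\dots<t_{N+1}=T$ into arcs $I_i=[t_i,t_{i+1}]$, with sets $F_i$ of *free* controls and sets $J_i$ of constraints. These sets are empty for $i=0$ and $i=N$. Controls that are not free are called *bound*.

**(R1)** On $I_i$ we have $\hat z_{J_i}=0$, and the submatrix $b_{J_iF_i}$ is square and invertible. The bound controls are constant and equal to $\pm1$. The free controls stay in a compact subset of $(-1,1)$.

**(R2)** At each $t_i$, $1\le i\le N$, exactly one control $k_i$ changes its regime. At a *switching* it passes from one bound to the other, and the sets do not change. At an *entry* the sets gain $k_i$ and one constraint $j_i$. At an *exit* they lose $k_i$ and one constraint $j_i$.

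**(R3)** Outside $B_j=\bigcup\{I_i:j\in J_i\}$, the function $\hat z_j$ vanishes only at finitely many *touch points* $\tau$. Each is interior to an arc, is a touch point of a single constraint $j_\tau$, and satisfies $\kappa_\tau:=\ddot{\hat z}_{j_\tau}(\tau)>0$.

**(R4)** For some $\nu>0$ we have $d\mu_j\ge\nu\,dt$ on $B_j$, $\mu_{j_\tau}(\{\tau\})>0$, and $|q_k|\ge\nu d_k$ while $k$ is bound. Here $d_k(t)$ is the distance from $t$ to $\{t_i:k_i=k\}$, or $1$ if this set is empty.

On $I_i$ the control $\hat u$ is given by the feedback $u^i(x)$ that keeps the bound controls fixed and solves $\ddot z_{J_i}=0$. For small $\theta\in R^N$, apply these feedbacks with the times $t_i+\theta_i$ in place of $t_i$. Let $G(\theta)=0$ denote the following system of equations:

- $z_{j_i}=\dot z_{j_i}=0$ at each shifted entry;
- the minimum of $z_{j_\tau}$ near each $\tau$ is zero;
- $\psi(x(T))=0$.

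**(R5)** The derivative $G'(0)$ is onto.

The *switching time problem* is to minimize the cost on the manifold $\{G=0\}$. We shall see that $0$ is a critical point. Let $\Omega$ be half the Hessian there, a quadratic form on $\Theta=\ker G'(0)$. Put

$$K_0=\{\theta\in R^N:\ \theta_i=0\text{ at switchings},\ \theta_i\le0\text{ at entries},\ \theta_i\ge0\text{ at exits}\},$$

and $K=K_0\cap\Theta$. Following the terminology for matrices [4], we call $\Omega$ *copositive-plus on $K$* if $\Omega\ge0$ on $K$ and every zero of $\Omega$ in $K$ lies in the kernel of $\Omega$ on $\Theta$.

**Theorem 4.1.** *Assume (4.1). For a regular extremal the following are equivalent:*

(i) *it is a weak local minimizer;*

(ii) *$\Omega$ is copositive-plus on $K$;*

(iii) *for all small $\epsilon$, every admissible process with $|v|_\infty\le\epsilon$ satisfies $\Delta\ge|y|_\infty^3/(C\epsilon^2)$.*

In particular, the terms of $\phi$ of order three and higher at $\hat x(T)$ never affect weak local optimality, even when $\Omega$ is degenerate.

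**Corollary 4.2.** *In the setting of Theorem 4.1, if $K=\{0\}$, the extremal is a weak local minimizer. If there is no terminal constraint and the last contact with the boundary is an exit, then the extremal is not a weak local minimizer for the cost $\phi(x)-\alpha|x-\hat x(T)|^2$ with $\alpha$ large, although its multipliers are unchanged.*

The rest of this section contains the proofs.

**Junction relations.** The relations below are of a classical kind, cf. [11]. Let $h$ be the matrix with columns $\nabla f\,g_k-\nabla g_k\,f$. From (4.1) we get $Ag-\frac{d}{dt}g=h$ and $\nabla c\,h=b$. Hence

$$\dot q=-h^*p,\qquad d\dot q=O(1)\,dt+b^*d\mu.$$

Since $q_k=0$ while $k$ is free and $b_{J_iF_i}$ is invertible, $\mu$ consists of a bounded density and of atoms at entries, exits and touch points. Between these points $\dot q$ is Lipschitz.

The *outer side* of an entry or exit is the side on which $k_i$ is bound. For every $i$ set

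$$\omega_i=|\dot q_{k_i}(t_i)|\,\big|[\hat u_{k_i}](t_i)\big|,$$

taking the outer derivative at entries and exits. By (R4), $\omega_i>0$. The jump $b[\hat u]$ of $\ddot{\hat z}$ at $t_i$ vanishes in the rows $J_{i-1}\cap J_i$.

At an entry or exit write $k=k_i$, $\mu^i=\mu(\{t_i\})$ and $\beta^i=b^*\mu^i=[\dot q]$. The components of $\beta^i$ vanish for the controls that are free on both sides. On the outer side,

$$q_k(t)=\beta^i_k|t-t_i|+O(|t-t_i|^2),\tag{4.2}$$

so $\beta^i_k$ has the sign of the outer value of $\hat u_k$. Let $\kappa_i$ be the outer value of $\ddot{\hat z}_{j_i}$. With the upper sign for exits and the lower sign for entries,

$$(b[\hat u])_{j_i}=\pm\kappa_i,\qquad \mu^i_{j_i}\kappa_i=\pm\langle\mu^i,b[\hat u]\rangle=\pm\beta^i_k[\hat u_k]=\omega_i.\tag{4.3}$$

Thus $\kappa_i>0$. At a touch point define $\mu^\tau$ and $\beta^\tau$ in the same way, and put $\omega_\tau=\mu^\tau_{j_\tau}\kappa_\tau$. The free components of $\beta^\tau$ vanish.

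**The second variation.** We use Goh's transformation [8]. For a process put $Y(t)=\int_0^tv$ and $\|Y\|=|Y|_\infty$. To any bounded function $Y$ associate $\xi$ and $\zeta$ by

$$\dot\xi=A\xi+hY,\quad\xi(0)=0,\qquad\zeta=\nabla c\,\xi.$$

Then $\dot\zeta=\nabla c^{(1)}\xi+bY$.

**Lemma 4.3.** *For processes with $\|Y\|$ small,*

$$y=\xi+gY+O(\|Y\|^2),\quad z-\hat z=\zeta+O(\|Y\|^2),\quad\dot z-\dot{\hat z}=\dot\zeta+O(\|Y\|^2).\tag{4.4}$$

*If $\psi(x(T))=0$, then $\Delta=L+Q(Y)+O(\|Y\|^3)$, where*

$$Q(Y)=\int_0^T\langle R_1Y+R_2\xi,Y\rangle dt+Q_0(\xi(\cdot),Y(T)).$$

*The matrices $R_1=R_1^*$ and $R_2$ have bounded variation, and $Q_0$ is a quadratic form that is bounded for the uniform norm.*

*Proof.* Let $\Gamma_Y$ be the time-one flow of the field $g(\cdot)Y$, and write $x=\Gamma_Y(X)$. By (4.1), $c(x)=c(X)$ and

$$\dot X=\tilde f(X,Y)+g(X)\hat u,\qquad\tilde f(X,Y)=\nabla\Gamma_Y(X)^{-1}f(\Gamma_Y(X)).$$

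We have $\tilde f(X,0)=f(X)$ and $\nabla_Y\tilde f(\hat x,0)=h$. So $X-\hat x=\xi+O(\|Y\|^2)$, which gives (4.4).

Expand $\ell(\Gamma_{Y(T)}X(T))$, the equation for $X$, and $c(X)$ to second order, and integrate $d\langle p,X-\hat x\rangle$. Apart from $\int\langle z,d\mu\rangle$, the first order terms are

$$-\langle q(T),Y(T)\rangle-\int_0^T\langle p,hY\rangle dt=-\int_0^T\langle q,v\rangle dt.$$

In the second order terms replace $X-\hat x$ by $\xi$, with error $O(\|Y\|^3)$. The matrices $R_1,R_2$ are products of $p$ with second derivatives of $\tilde f$ at $(\hat x,0)$. All other terms go into $Q_0$. □

For $\theta\in R^N$ define $Y_\theta$, with its associated $\xi_\theta,\zeta_\theta$, as follows. It vanishes on $[0,t_1)$ and jumps by $-[\hat u]\theta_i$ at $t_i$. Inside $I_i$, its bound components and $\dot\zeta_{\theta,J_i}$ are constant. By (R1) these rules determine a piecewise Lipschitz function, linear in $\theta$.

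**Lemma 4.4.** *Let $\theta$ range over a bounded set and let $s\to0+$. Suppose a process follows the feedback $u^i$ on each $I_i$, except on intervals $\Lambda_i\ni t_i$ of length $O(s)$, where*

$$\int_{\Lambda_i}v\,dt=-s[\hat u]\theta_i+O(s^2).$$

*Then $Y=O(s)$ and $\xi=s\xi_\theta+O(s^2)$ everywhere, $Y=sY_\theta+O(s^2)$ outside the $\Lambda_i$, and $Q(Y)=s^2Q(Y_\theta)+O(s^3)$.*

*Proof.* Gronwall's inequality gives $y=O(s)$, hence $|v|_1=O(s)$. The differences $Y-sY_\theta$ and $\xi-s\xi_\theta$ change by $O(s^2)$ across each $\Lambda_i$. Between $\Lambda_i$ and $\Lambda_{i+1}$, the bound components of $Y$ are constant, and $\dot\zeta_{J_i}$ is constant up to $O(s^2)$ by (4.4). Solving for the free components and using Gronwall's inequality, we see inductively that both differences remain $O(s^2)$. The $\Lambda_i$ contribute $O(s^3)$ to the integral in $Q$. □

Apply this lemma, with $s=|\theta|$, to the processes of the switching time problem. By (4.4), the components of $G'(0)\theta$ are

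$$\zeta_{\theta,j_i}(t_i),\ \ \dot\zeta_{\theta,j_i}(t_i+)\ \text{ at entries},\qquad\zeta_{\theta,j_\tau}(\tau),\qquad\nabla\psi\,(\xi_\theta+gY_\theta)(T).\tag{4.5}$$

In particular, $\dot\zeta_{\theta,J_i}=0$ inside $I_i$ when $\theta\in\Theta$. To first order, a touch point moves by $\theta_\tau:=-\dot\zeta_{\theta,j_\tau}(\tau)/\kappa_\tau$.

On $\{G=0\}$, each $t_i$ contributes $\omega_i\theta_i^2/2+O(|\theta|^3)$ to $L$. At a switching, or when a boundary arc is lengthened, the contribution comes from $-\int q_{k_i}v_{k_i}$. When the arc is shortened, it comes from the atom $\mu^i_{j_i}z_{j_i}(t_i)$, by (4.3). Likewise each $\tau$ contributes $\omega_\tau\theta_\tau^2/2+O(|\theta|^3)$. Hence $0$ is a critical point and

$$\Omega(\theta)=Q(Y_\theta)+\frac12\sum_i\omega_i\theta_i^2+\frac12\sum_\tau\omega_\tau\theta_\tau^2,\qquad\theta\in\Theta.\tag{4.6}$$

**Lemma 4.5.** *Condition (ii) holds if and only if, for some $C$,*

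$$\Omega(\theta)\ge-C\operatorname{dist}(\theta,K_0)^2,\qquad\theta\in\Theta.\tag{4.7}$$

*Proof.* Assume (4.7). Then $\Omega\ge0$ on $K$. If $\theta\in K$ is a zero of $\Omega$ and $\eta\in\Theta$, then $\Omega(\theta+t\eta)\ge-Ct^2|\eta|^2$ for all $t$. So $\theta$ lies in the kernel.

Assume (ii), and let $\Pi$ be the orthogonal projection of $\Theta$ along $\ker\Omega$. The cone $\Pi K$ is polyhedral, hence closed, and $\Omega$ is positive on $\Pi K\setminus\{0\}$. For $\theta\in K$ and $\eta\in\Theta$ it follows that

$$\Omega(\theta+\eta)\ge C^{-1}|\Pi\theta|^2-C|\Pi\theta||\eta|-C|\eta|^2\ge-C'|\eta|^2.$$

By Hoffman's lemma [9], the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the residual. Thus $\operatorname{dist}(\cdot,K)\le C\operatorname{dist}(\cdot,K_0)$ on $\Theta$, and (4.7) follows. □

**Necessity: (i) implies (ii).** Fix a small $\epsilon>0$. Take $\theta\in\Theta$ and $\delta>0$, and put $\rho=\operatorname{dist}(\theta,K_0)$. In this proof the terms $O(s^n)$ may depend on $\epsilon,\theta,\delta$, while $C$ does not. We construct processes depending on a small $s>0$ and on $\theta'\in R^N$ near $\theta$.

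For each entry or exit define a profile $\pi_i$ on $[0,\infty)$ with

$$\pi_i(0)=H_i:=\frac{\kappa_i\theta_i^2}2+\frac{\kappa_i^2\rho^2}{2\epsilon}+\delta,\qquad\pi_i'(0)=\pm\kappa_i\theta'_i,$$

with signs as in (4.3). For $\theta'$ near $\theta$ we have $H_i>(-\pi_i'(0))_+^2/(2\epsilon)$. Let $\pi_i''=-\epsilon$ until $(\pi_i,\pi_i')$ meets the curve $\pi=\pi'^2/(2\epsilon)$, $\pi'<0$. Then let $\pi_i''=\epsilon$ until it reaches the origin, where it stays. The profile is nonnegative, and both durations depend continuously on $\theta'$.

Define the control as follows.

- The bound controls equal those of $\hat u$, except that at a switching $u_{k_i}=(1-2\epsilon)\hat u_{k_i}$ between $t_i$ and $t_i+s\theta_i'/\epsilon$.
- The free controls on $I_i$ solve $\ddot z_{J_i}=\chi_{J_i}(t)$. Here $\chi=0$, except that $\chi_{j_i}(t)=\pi_i''(|t-t_i|/s)$ on the inner side of each entry or exit $t_i$.

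For small $s$ we have $y=O(s)$, $|v|_\infty\le C\epsilon$ and $u\in U$.

Each exceptional interval $\Lambda_i$ lies in a single arc, with constraint set $J$, and $b_J(\hat x(t_i))v=\chi_J+O(s)$ on it. The vectors $\int_{\Lambda_i}v$ and $-s[\hat u]\theta_i'$ have the same bound components. By (4.3), their images under $b_J(\hat x(t_i))$ agree up to $O(s^2)$. So Lemma 4.4 applies with $\theta'$.

We now choose $\theta'$ so that $\psi(x(T))=0$ and

$$z_{j_i}(t_i)=s^2H_i,\quad\dot z_{j_i}(t_i)=-s\kappa_i\theta_i'\ \text{ at entries},\qquad z_{j_\tau}(\tau)=s^2(\kappa_\tau\theta_\tau^2/2+\delta).$$

At an entry $\dot\zeta_{\theta',j_i}$ jumps by $\kappa_i\theta_i'$. By (4.4) and (4.5), these equations therefore read $G'(0)\theta'=O(s)$, with a right side continuous in $\theta'$. By (R5) and Brouwer's theorem they have a solution $\theta'=\theta+O(s)$.

The resulting process is admissible. On $B_j$, the function $z_j$ equals $s^2\pi_i(|t-t_i|/s)$ near the entries and exits of $j$, and vanishes elsewhere. Given $\delta'>0$, in a fixed outer neighbourhood of such a point we have $\ddot z_j\ge\kappa_i-\delta'$ for small $s$. There,

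$$z_j\ge s^2\Big(H_i-\frac{\kappa_i^2\theta_i'^2}{2(\kappa_i-\delta')}\Big)>0$$

if $\delta'$ and $s$ are small. The same argument applies near touch points. Everywhere else $\hat z_j$ is bounded away from zero.

A switching contributes at most $Cs^2\rho^2/\epsilon+O(s^3)$ to $L$. An entry or exit contributes $s^2\mu^i_{j_i}H_i$, a touch point contributes $\mu^\tau_{j_\tau}z_{j_\tau}(\tau)$, and the density of $\mu$ contributes $O(s^3)$. By Lemmas 4.3 and 4.4, together with (4.3) and (4.6),

$$\Delta\le s^2\big(\Omega(\theta)+C\rho^2/\epsilon+C\delta\big)+O(s^3).$$

If $\epsilon$ was chosen small enough, (i) gives $\Delta\ge0$. Letting $s\to0$ and then $\delta\to0$, we obtain (4.7). □

**Sufficiency: (ii) implies (iii).** Take an admissible process with $|v|_\infty\le\epsilon$, and put

$$V=\sum_j\int_{B_j}z_j\,dt,\qquad Z=\sum_j\sup_{B_j}z_j,\qquad E=L+Z+\|Y\|^2,$$

summing over the nonempty $B_j$. On $B_j$ the functions $z_j,\dot z_j,\ddot z_j$ are $O(\epsilon)$. Integration by parts in $L$ shows that $E\le C\|Y\|\le C\epsilon$.

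A *bang interval* of $k$ is a maximal interval on which $\hat u_k$ is constant and equal to $\pm1$. On it $v_k$ has constant sign and $-q_kv_k=|q_k||v_k|$. Its *reference point* $t^\circ$ is $0$ if the interval contains $0$, and its midpoint otherwise. By (R4),

$$\sum_k\int_{\{k\text{ bound}\}}d_k|v_k|\,dt\le CL.\tag{4.8}$$

The next lemma finds the shift that the process imitates.

**Lemma 4.6.** *There is $\theta\in\Theta$ with $|\theta|\le C\|Y\|$ such that $\eta=Y-Y_\theta$ and $e=\xi-\xi_\theta$ satisfy*

$$|e|_\infty\le CE,\qquad\eta_k(t)=\int_{t^\circ}^tv_k+O(E)\ \text{ on each bang interval of }k,\tag{4.9}$$

*and*

$$\Delta=L+Q(Y_\theta)+O(\|Y\|E+\epsilon V).\tag{4.10}$$

*Proof.* Define $Y^\circ$ by $Y^\circ_k=Y_k(t^\circ)$ on bang intervals, with free components determined by $\dot\zeta^\circ_{J_i}=0$. Its jump at $t_i$ is supported in $(F_{i-1}\cap F_i)\cup\{k_i\}$ and is annihilated by the rows $J_{i-1}\cap J_i$ of $b$. By (R1), such vectors form the line spanned by $[\hat u]$. So $Y^\circ=Y_{\theta^\circ}$ for some $\theta^\circ\in R^N$ with $|\theta^\circ|\le C\|Y\|$.

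First form $\eta$ and $e$ with $\theta^\circ$, and let $\eta^b$ collect the bound components of $\eta$. By (4.8) and Fubini's theorem, $|\eta^b|_1+|\eta(T)|\le CL$. On $I_i$, (4.4) gives

$$\eta_{F_i}=b_{J_iF_i}^{-1}\dot z_{J_i}+O(|e|+|\eta^b|+\|Y\|^2).$$

Insert this in $\dot e=Ae+h\eta$ and integrate the term with $\dot z_{J_i}$ by parts. Gronwall's inequality yields

$$|e|_\infty+\sup_t\Big|\int_0^t\eta\Big|+|\eta(T)|\le CE.\tag{4.11}$$

For $j\in J_i$ we have $\int_{I_i}\dot z_j^2=z_j\dot z_j\big|_{t_i}^{t_{i+1}}-\int_{I_i}z_j\ddot z_j\le C(\|Y\|Z+\epsilon V)$. Therefore

$$|\eta|_2^2\le C(\|Y\|E+\epsilon V).\tag{4.12}$$

We have $z_{j_i}(t_i)\le Z$, $z_{j_\tau}(\tau)\le CL$ and $\psi(x(T))=0$. Hence (4.4), (4.5) and (4.11) give $G'(0)\theta^\circ=O(E)$. Let $\theta$ be the projection of $\theta^\circ$ onto $\Theta$. Then $|\theta-\theta^\circ|\le CE$, so (4.9), (4.11) and (4.12) hold for $\theta$.

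In $Q(Y)-Q(Y_\theta)$, the term $\int\langle2R_1Y_\theta+R_2\xi_\theta,\eta\rangle$ is $O(\|Y\|E)$, by integration by parts and (4.11). All other terms are bounded directly by (4.11) and (4.12). Lemma 4.3 now gives (4.10). □

Let $\theta^+$ be the projection of $\theta$ onto $K_0$, so that each $\theta_i^+$ is either $\theta_i$ or $0$. Put

$$D=L-\frac12\sum_i\omega_i(\theta_i^+)^2-\frac12\sum_\tau\omega_\tau\theta_\tau^2.$$

The last sum is the familiar curvature term of the touch points [2, 10]. The first sum is a one-sided term of the same nature at the entries and exits. What remains of $L$ after removing them controls all the errors.

**Lemma 4.7.** *For small $\epsilon$,*

$$V\le CD,\qquad\|Y\|^3\le C\epsilon^2D,\qquad\|Y\|E+|\theta-\theta^+|^2\le C\epsilon D.$$

*Proof. Step 1: entries and exits.* Let $t_i$ be an exit; entries are treated by reversing time. Write $k=k_i$, $\beta=\beta^i$ and $w=\langle\mu^i,z\rangle\ge0$. Let $t^\circ$ be the reference point of the adjacent bang interval of $k$, and put $M_i=\int_{t_i}^{t^\circ}|v_k|\le2\|Y\|$.

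Since $\dot\zeta_{\theta,J_{i-1}}(t_i-)=0$, relations (4.4) and (4.9) give $\dot w(t_i)=\langle\beta,\eta(t_i-)\rangle+O(E)$. For $l\ne k$, either $l$ is free and $\beta_l=0$, or $l$ is bound and $\eta_l(t_i)=O(E)$ by (4.8) and (4.9). Furthermore $\eta_k(t_i-)=\eta_k(t_i+)-[\hat u_k]\theta_i$, and $\beta_kv_k=-|\beta_k||v_k|$ on $[t_i,t^\circ]$. Thus

$$\dot w(t_i)=|\beta_k|M_i-\omega_i\theta_i+O(E).\tag{4.13}$$

Suppose $\theta_i>0$. On $[t_i,t_i+\theta_i]$ we have $\ddot w=\omega_i+\langle\beta,v\rangle+O(\|Y\|)$. For bound controls $l\ne k$, the integral of $|v_l|$ over this interval is $O(L)$. By Taylor's formula,

$$0\le w(t_i+\theta_i)=w(t_i)+\dot w(t_i)\theta_i+\frac{\omega_i\theta_i^2}2-|\beta_k|\int_{t_i}^{t_i+\theta_i}(t_i+\theta_i-t)|v_k|\,dt+O(\|Y\|E).$$

Substituting (4.13), we get

$$w(t_i)\ge\frac{\omega_i\theta_i^2}2-|\beta_k|\int_{t_i}^{t^\circ}\min(t-t_i,\theta_i)|v_k|\,dt-C\|Y\|E.$$

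On $[t_i,t^\circ]$, by (4.2) near $t_i$ and by (R4) away from it,

$$|q_k(t)|-|\beta_k|\min(t-t_i,\theta_i)\ge C^{-1}(t-t_i-\theta_i)_+-C\theta_i^2.$$

Since $\theta_i^2M_i\le C\|Y\|^3$, it follows that

$$w(t_i)+\int_{t_i}^{t^\circ}|q_k||v_k|\,dt\ge\frac{\omega_i\theta_i^2}2+C^{-1}\int_{t_i}^{t^\circ}(t-t_i-\theta_i)_+|v_k|\,dt-C\|Y\|E.\tag{4.14}$$

*Step 2: touch points.* For $w=\langle\mu^\tau,z\rangle$, the same computation gives $\dot w(\tau)=-\omega_\tau\theta_\tau+O(E)$, as no control changes its regime at $\tau$. From $w(\tau+\theta_\tau)\ge0$ we obtain

$$w(\tau)\ge\omega_\tau\theta_\tau^2/2-C\|Y\|E.\tag{4.15}$$

*Step 3: absorbing the errors.* Let $\tilde d_k\le d_k$ be the distance to the union of the segments joining $t_i$ to $t_i+\theta_i^+$, over all $i$ with $k_i=k$. Put $\tilde d_k=1$ if there are none. Set

$$W=V+\sum_k\int_{\{k\text{ bound}\}}\tilde d_k|v_k|\,dt+{\sum_i}'\langle\mu^i,z(t_i)\rangle,$$

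where the last sum runs over the entries and exits with $\theta_i^+=0$. For a given $k$, the intervals in (4.14) do not overlap. Adding (4.14) and (4.15), and using (R4) for the rest of $L$, we get

$$D\ge C^{-1}W-C\|Y\|E.\tag{4.16}$$

Write $W=\epsilon\rho^3$, so that $\rho\le C$. By Lemma 3.1(c), $Z\le C\epsilon\rho^2$ and $|\dot z_j|\le C\epsilon\rho$ on $B_j$. Let $M$ be the sum over $k$ of the integrals of $|v_k|$ over $\{k\text{ bound},\ \tilde d_k>0\}$. By Lemma 3.1(a), $M^2\le C\epsilon W$, and so $M\le C\epsilon\rho$.

On each arc, the bound components of $Y$ vary by at most $M+C\epsilon|\theta|$. The free components are determined by

$$\nabla c^{(1)}_{J_i}\xi+b_{J_i}Y=\dot z_{J_i}+O(\|Y\|^2).$$

Gronwall's inequality, applied arc by arc, gives $\|Y\|\le C(\epsilon\rho+\epsilon\|Y\|+\|Y\|^2)$. Hence $\|Y\|\le C\epsilon\rho$, and

$$\|Y\|^3\le C\epsilon^2W,\qquad\|Y\|Z\le C\epsilon W.$$

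Since $L\le D+C\|Y\|^2$, we obtain $\|Y\|E\le\|Y\|D+C\epsilon W$. Now (4.16) gives

$$(1+C\|Y\|)D\ge(C^{-1}-C\epsilon)W.$$

Therefore $0\le W\le CD$. This proves all the estimates except the one for $\theta-\theta^+$.

*Step 4: the remaining shifts.* At a switching, $[\eta_{k_i}]=[\hat u_{k_i}]\theta_i$, so $|\theta_i|\le C(M+E)$ by (4.9). At an exit with $\theta_i<0$, (4.13) gives $\omega_i|\theta_i|\le\dot w(t_i)+CE$. Lemma 3.1(d) on $I_{i-1}$ gives $\dot w(t_i)_+^2\le C\epsilon w(t_i)\le C\epsilon W$. Entries with $\theta_i>0$ are symmetric. In each case

$$\theta_i^2\le C(\epsilon W+E^2)\le C(\epsilon W+\|Y\|E)\le C\epsilon D.\qquad\square$$

Combining (4.10), (4.6) and Lemma 4.7, we find

$$\Delta=D+\Omega(\theta)-\frac12\sum_i\omega_i(\theta_i-\theta_i^+)^2+O(\epsilon D)=\Omega(\theta)+(1+O(\epsilon))D.$$

Under (ii), Lemmas 4.5 and 4.7 give $\Omega(\theta)\ge-C|\theta-\theta^+|^2\ge-C\epsilon D$. Hence $\Delta\ge D/2\ge\|Y\|^3/(C\epsilon^2)$. Since $|y|_\infty\le C\|Y\|$, this is (iii). Clearly (iii) implies (i), and Theorem 4.1 is proved. □

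*Proof of Corollary 4.2.* If $K=\{0\}$, condition (ii) is void. For the second assertion, let $\theta$ be the unit vector corresponding to the last exit $t_i$. By (4.5), $\theta\in K$. After $t_i$, the variation $y_\theta=\xi_\theta+gY_\theta$ solves $\dot y_\theta=Ay_\theta$. Its initial value $-g[\hat u]$ is nonzero by (4.3). The new term in the cost therefore lowers $\Omega(\theta)$ by $\alpha|y_\theta(T)|^2$, with $y_\theta(T)\ne0$, and (ii) fails for large $\alpha$. □

## 5. Illustrative examples

**Example 1.** The extremal of (2.5) is regular, with a switching at $t=1$, an entry at $t=2$ and an exit at $t=3$. The entry conditions force $\theta_1=\theta_2=0$. Along the switching time problem,

$$\Delta=(\tfrac12-\alpha)\theta_3^2-\tfrac16\theta_3^3.$$

The extremal is therefore a weak local minimizer exactly when $\alpha\le\frac12$. At $\alpha=\frac12$ it is one, although every small true delay of the exit lowers the cost. For this value, (2.6) shows that the exponent $3$ in Theorem 4.1(iii) cannot be lowered.

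**Example 2.** Continue the same extremal to $T=6$, with a switching to $\hat u=-1$ at $t=5$. Take

$$\phi=x_3-2x_1+\tfrac32x_2+\phi_0(x_1,x_2),$$

where $\nabla\phi_0$ vanishes at the endpoint. The formulas for the multipliers remain valid, and $K=\{\theta_3\ge0,\ \theta_1=\theta_2=\theta_4=0\}$. On $\Theta$, the terminal variation of $(x_1,x_2)$ is $(2\theta_4-3\theta_3,\,2\theta_4-\theta_3)$. This map is invertible, so a suitable $\phi_0$ produces any prescribed form

$$\Omega=\alpha_1\theta_3^2+2\alpha_2\theta_3\theta_4+\alpha_3\theta_4^2.$$

The extremal is a weak local minimizer if and only if $\alpha_1>0$ or $\alpha_1=\alpha_2=0$. The coefficient $\alpha_3$ is irrelevant, as one expects from [7]. The case $\alpha_1=0\ne\alpha_2$ shows that nonnegativity on $K$ alone is not enough.

**Example 3.** Take $m$ independent copies $x^{(j)}$ of the system and constraint in (2.5), on $[0,4]$. Extend the extremal and its multipliers to negative times with $\hat u=-1$. In the $j$th copy delay them by $j/(2m)$, and choose the initial state accordingly. This gives a regular extremal for the linear cost $-\langle p(4),x\rangle$. Here $\Theta$ consists of the $m$ exit shifts, $K=R^m_+$ and $\Omega=|\theta|^2/2$.

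Let $w$ be the vector of terminal velocities, whose variation is $-\theta$. Given a symmetric matrix $S$, add to the cost the term

$$\langle(S-\tfrac12I)(w-\hat w),w-\hat w\rangle.$$

Then $\Omega=\langle S\theta,\theta\rangle$, so *the extremal is a weak local minimizer if and only if $S$ is a copositive-plus matrix.*

By the Motzkin–Straus theorem [13], if a graph has adjacency matrix $\mathcal A$ and independence number $\alpha$, the minimum of $\langle(I+\mathcal A)\theta,\theta\rangle$ on the unit simplex is $1/\alpha$. For a positive integer $k$, take $S=(k-\frac12)(I+\mathcal A)-\mathbf 1\mathbf 1^*$. This matrix is copositive-plus exactly when $\alpha<k$. Hence deciding weak local optimality of a given regular extremal is co-NP-hard, already for linear systems with linear constraints and a quadratic terminal cost.

**Example 4.** Commutativity cannot be omitted from Theorem 4.1. In Example 3 take $m=2$ and the linear cost, so that $\Omega$ is positive definite. Both constraints are active near $t=3$. Using additional state variables, add to the cost

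$$-\int_0^4\vartheta(t)\,x_2^{(1)}u_2\,dt,$$

where $\vartheta$ is smooth, equals $1$ near $t=3$, and is supported inside the common boundary arc. Conditions (R1)–(R5), the function $q$, the measure $\mu$ and the form $\Omega$ are unchanged, but the control fields no longer commute.

Choose smooth compactly supported $\chi_1,\chi_2\ge0$ with $\int\chi_1'\chi_2''>0$. It suffices to support a nonzero $\chi_1$ where $\chi_2'''<0$. Add $\epsilon s^2\chi_j((t-3)/s)$ to $\hat x_1^{(j)}$. This admissible variation has $|v|_\infty=O(\epsilon)$, and for small $s$

$$\Delta=\epsilon s^3\int(\chi_1+\chi_2)-\epsilon^2s^2\int\chi_1'\chi_2''<0.$$

**Example 5.** At order three, a single control is enough for a loss of optimality that involves no junction time. Consider

$$\int_0^1(z-\ddot z^2)\,dt\to\inf,\qquad\dddot z=u,\quad|u|\le1,\quad z\ge0,\quad z(0)=\dot z(0)=\ddot z(0)=0.$$

The zero process is an extremal with $d\mu=dt$. Take $z=\epsilon s^3\chi((t-\frac12)/s)$, where $\chi\ge0$ is smooth, nonzero and compactly supported. Then $|u|_\infty=O(\epsilon)$, and the cost

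$$\epsilon s^4\int\chi-\epsilon^2s^3\int(\chi'')^2$$

is negative for small $s$.
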